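\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Many investors with relative VaR constraints]{Nash equilibria for many investors with relative value at risk constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the game of B\"auerle and G\"oll in which $n$ agents maximize expected utility in a complete market, and agent $i$ has to reach a weighted average of the other terminal wealths with probability $\alpha_i\in(0,1)$. For a common power utility, positive weights and a Black Scholes market with nonzero risk premium, we solve the game for every $n$ and all levels $\alpha_i$. There is at most one Nash equilibrium, at most one agent leaves her Merton portfolio in it, and explicit inequalities decide whether it exists. For logarithmic utility we describe all Nash equilibria, for all levels, by a finite system. For positive weights we solve this system when the levels are small, when they are large, and whenever $n\le3$. In general, deciding existence under logarithmic utility is NP-hard, even for equal weights. For two agents with different utility functions of Inada type, we show that an equilibrium exists if each can afford her constraint against the unconstrained optimum of the other.
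\end{abstract}
\maketitle

\noindent{\small\textsc{Key words:} Nash equilibrium; relative performance; Value at risk; CRRA utility; NP-hardness}

\section{Introduction}
Fund managers are judged against their peers. One way to model this is to keep the usual expected utility objective and to require that the manager does at least as well as her peer group with a prescribed probability. If all managers face such a requirement, the benchmark of each one is chosen by the others. This leads to the game of \cite{BG25}, in which the terminal wealth $X_i$ of agent $i$ has to satisfy
\begin{equation}\label{eq:var}
\PP\Big(X_i\ge\sum_{j\ne i}\beta_{ij}X_j\Big)\ge\alpha_i .
\end{equation}
We ask when this game has a Nash equilibrium and what the equilibria look like.

We first review earlier work. In most portfolio games the competitors enter through the objective function, see e.g.\ \cite{BM14}, \cite{ET15} and \cite{LZ19}. General markets are treated at the level of terminal wealths in \cite{BG23} and \cite{Ta23}. \cite{CDV26} consider a mean field game with a fixed lower bound on terminal wealth. The probability of beating an opponent appears as a payoff in \cite{BC80}.

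A second line of research concerns a single investor with a probability constraint. \cite{BS01} solve the problem with a constant benchmark by maximizing a Lagrangian pointwise, and \cite{FL99} find the cheapest success event by the Neyman--Pearson lemma. Stochastic benchmarks are covered by \cite{LLZ21}. The use of Lyapunov's convexity theorem to obtain multipliers for non-concave problems goes back to \cite{AP65}. Our description of best responses combines these known ideas.

The closest work is \cite{BG25}, and we know of no later results on their game. They solve it for two agents with the same CRRA utility. For $n\ge3$ they treat logarithmic utility only. If $\sum_i\alpha_i\le1$, their Theorem~4.2 gives a necessary form of an equilibrium, but not its existence. If $\sum_i\alpha_i>1$, their Theorem~4.4 verifies candidates within a class of step functions. They leave different utility functions as an open problem.

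For levels $\alpha_i\in(0,1)$ we obtain the following results. Let agent~1 be the richest and put $\sigma:=\alpha_2+\dots+\alpha_n$.
\begin{itemize}
\item \emph{Common power utility.} For positive weights and a Black Scholes market with nonzero risk premium, Theorem~\ref{thm:main} gives uniqueness, a closed form, and a necessary and sufficient condition for existence, for all $n$ and all levels. The reason is an obstruction which is invisible for $n=2$: two agents can never both deviate from their unconstrained optima. This is our main result.
\item \emph{Logarithmic utility.} Theorem~\ref{thm:log} characterizes all equilibria for arbitrary weights and levels. For positive weights we determine them, with exact existence criteria, if $\sigma\le1$ (Theorem~\ref{thm:small}) or $\sigma>n-2$ (Theorem~\ref{thm:main}). These two cases exhaust $n\le3$. Between them, deciding existence is NP-hard even for $\beta_{ij}=1/(n-1)$ (Theorem~\ref{thm:hard}).
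\item \emph{Two agents with different utilities.} Theorem~\ref{thm:two} proves existence under an affordability condition and describes all equilibria if $\beta_{12}\beta_{21}<1$.
\end{itemize}

Section~\ref{sec:market} fixes the market and the game. Sections~\ref{sec:two} and~\ref{sec:multi} treat two and many agents, and Section~\ref{sec:num} contains examples. The appendix holds two auxiliary lemmas and the hardness proof.

\section{Financial market}\label{sec:market}
The market is complete and arbitrage-free, and the probability space $(\Omega,\mathcal F,\PP)$ is atomless. A claim $X$ has price $\EE[ZX]$, where the state price density $Z>0$ is integrable. By completeness we can work with terminal wealths instead of trading strategies. By the \emph{Black Scholes market} we mean the model with constant coefficients, horizon $T$ and market price of risk $\theta\ne0$. There $\ln Z$ is normal with variance $\|\theta\|^2T$. Relations between random variables or events hold almost surely, and inequalities between vectors hold componentwise.

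There are $n\ge2$ agents with capitals $x_1\ge\dots\ge x_n>0$ and levels $\alpha_i\in(0,1)$. The matrix $B=(\beta_{ij})$ is nonnegative, has zero diagonal, and has row sums at most one. We say that the \emph{weights are positive} if $\beta_{ij}>0$ for all $i\ne j$.

Each utility $U_i:(0,\infty)\to\R$ is strictly increasing, strictly concave and continuously differentiable, with $U_i'(0+)=\infty$ and $U_i'(\infty)=0$. We put $I_i:=(U_i')^{-1}$ and assume that $ZI_i(yZ)$ and $U_i(I_i(yZ))$ are integrable for all $y>0$. Given the other components of $X=(X_1,\dots,X_n)$, agent $i$ solves
$$(P_i)\left\{\begin{array}{l}
\EE U_i(X_i)\to\max\\
\PP\big(X_i\ge(BX)_i\big)\ge\alpha_i,\\
\EE[ZX_i]=x_i,\\
X_i>0,\ U_i(X_i)\text{ integrable.}
\end{array}\right.$$
A wealth which satisfies the constraints of $(P_i)$ is called \emph{admissible}.

\begin{definition}
The vector $X$ is a \emph{Nash equilibrium} if, for every $i$, the wealth $X_i$ solves $(P_i)$ given $X_j$, $j\ne i$.
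\end{definition}

Thus a deviating agent respects only her own constraints. Without \eqref{eq:var}, the unique optimum is $X_i^0:=I_i(y_i^0Z)$, where $y_i^0$ is determined by the budget. Whenever $X_i^0$ is admissible, it is the unique solution of $(P_i)$.

\begin{definition}
An event $A$ is a \emph{lower $\alpha$-set} of a random variable $V$ if $\PP(A)=\alpha$ and there is a threshold $t\in\R$ with $V\le t$ on $A$ and $V\ge t$ on $A^c$.
\end{definition}

\begin{remark}\label{rem:tools}
We use two classical facts.
\begin{itemize}
\item[a)] (Neyman--Pearson lemma.) Lower $\alpha$-sets exist. If $V$ is integrable, they are exactly the events whose indicators minimize $\EE[\varphi V]$ over all random variables $0\le\varphi\le1$ with $\EE\varphi=\alpha$.
\item[b)] (Lyapunov's theorem, see \citealp{DWW51}.) For an integrable random vector $F$ and a random variable $0\le\varphi\le1$, there is an event $A$ with $\EE[\1_AF]=\EE[\varphi F]$.
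\end{itemize}
\end{remark}

\section{Two agent case}\label{sec:two}
Let $n=2$ and $\{i,j\}=\{1,2\}$. The utilities $U_1$ and $U_2$ may differ. For $y\in(0,\infty)^2$ put
$$m_i:=I_i(y_iZ),\qquad G_i:=\max\{m_i,\beta_{ij}m_j\},$$
$$c_i:=U_i(m_i)-U_i(G_i)+y_iZ(G_i-m_i).$$
Here $c_i\ge0$ is the cost, in units of utility, of raising the wealth from $m_i$ to $G_i$.

\begin{theorem}[Different utilities]\label{thm:two}\leavevmode
\begin{itemize}
\item[a)] Let $y\in(0,\infty)^2$ and let $A_i$ be a lower $\alpha_i$-set of $c_i$. If
\begin{equation}\label{eq:two}
X_i=m_i+(G_i-m_i)\1_{A_i}
\end{equation}
has price $x_i$ for $i=1,2$, then $(X_1,X_2)$ is a Nash equilibrium. If $\beta_{12}\beta_{21}<1$, every Nash equilibrium has this form.
\item[b)] Suppose that each agent $i$ has an admissible wealth when her competitor holds $X_j^0$. Then a Nash equilibrium exists.
\end{itemize}
\end{theorem}

\begin{proof}
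a) In Lemma~\ref{lem:br}, the benchmark of agent $i$ enters only through $\max\{m_i,\beta_{ij}X_j\}$. For both directions it is therefore enough to show that this maximum equals $G_i$. This is clear where $X_j=m_j$. It also holds where $m_j<X_j=\beta_{ji}m_i$, because both expressions then equal $m_i$.

For wealths of the form \eqref{eq:two} there is no other case. In an equilibrium, Lemma~\ref{lem:br} gives $X_j\ge m_j$, and $X_j=\beta_{ji}X_i$ wherever $X_j>m_j$. If also $X_i>m_i$ there, then $X_j=\beta_{12}\beta_{21}X_j$. This is impossible for $\beta_{12}\beta_{21}<1$, so again there is no other case.

b) Let $\Gamma_i(y)$ be the set of numbers $\EE[Zm_i+\varphi Z(G_i-m_i)]$, where $\varphi$ minimizes $\EE[\varphi c_i]$ subject to $0\le\varphi\le1$ and $\EE\varphi=\alpha_i$. It is a nonempty bounded interval. Apply Remark~\ref{rem:tools} with $F=(1,c_i,Z(G_i-m_i))$. It shows that each point of $\Gamma_i(y)$ is the price of a wealth \eqref{eq:two} with a lower $\alpha_i$-set $A_i$ of $c_i$. By a), we need $y$ with $x_i\in\Gamma_i(y)$ for $i=1,2$.

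The variables $c_i$, $Zm_i$ and $ZG_i$ are $L^1$-continuous in $y$ by dominated convergence. Any sequence of $[0,1]$-valued random variables has a subsequence which converges weakly in $L^2$, and hence against every integrable variable. Limits of minimizers are therefore minimizers, and $\Gamma_i$ has a closed graph.

If $y_i=y_i^0$, then $\Gamma_i(y)\subset[x_i,\infty)$. Next we consider large $y_i$. Let $X'$ be admissible against $X_j^0$, and choose an event $A\subset\{X'\ge\beta_{ij}X_j^0\}$ of probability $\alpha_i$. For small $\varepsilon>0$, the wealth $\hat X:=\varepsilon+X'\1_A$ has integrable utility and price $\hat x<x_i$. If $y_j\ge y_j^0$, then $\hat X\ge\beta_{ij}m_j$ on $A$. Let $\xi\in\Gamma_i(y)$ be the price of a wealth $X_i$ as in \eqref{eq:two}. Lemma~\ref{lem:br}~a) and concavity give
$$\EE U_i(\hat X)-y_i\hat x\le\EE U_i(X_i)-y_i\xi\le\EE\big[U_i(I_i(Z))-ZI_i(Z)\big]+\xi-y_i\xi .$$
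Since $\hat x<x_i$, there is $\bar y_i>y_i^0$ such that $\Gamma_i(y)\subset(0,x_i]$ whenever $y_i=\bar y_i$ and $y_j\ge y_j^0$.

Let $\Pi_i$ be the projection onto $[y_i^0,\bar y_i]$. The correspondence
$$y\mapsto\Pi_1\big(y_1+\Gamma_1(y)-x_1\big)\times\Pi_2\big(y_2+\Gamma_2(y)-x_2\big)$$
maps the rectangle $[y_1^0,\bar y_1]\times[y_2^0,\bar y_2]$ into itself. It has a closed graph and nonempty convex values, so it has a fixed point \citep{Ka41}. Thus $y_i=\Pi_i(y_i+\xi_i-x_i)$ with $\xi_i\in\Gamma_i(y)$. Now $\xi_i>x_i$ would force $y_i=\bar y_i$, and $\xi_i<x_i$ would force $y_i=y_i^0$. Both contradict the bounds above. Hence $\xi_i=x_i$.
\end{proof}

\begin{remark}
For a common CRRA utility the condition in b) is also necessary. Indeed, agent~1 holds $X_1^0$ in every equilibrium by Lemma~\ref{lem:finite} below, and $X_1^0\ge X_2^0$. With more agents the analogous condition is not sufficient, see Section~\ref{sec:num}.
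\end{remark}

\section{Multi agent case}\label{sec:multi}
Now $n$ is arbitrary and all agents have the same CRRA utility, with $U'(\xi)=\xi^{-\gamma}$ and $\gamma>0$. The case $\gamma=1$ is the logarithm. We write
$$\Xi:=\frac{Z^{-1/\gamma}}{\EE[Z^{1-1/\gamma}]},\qquad W:=Z\Xi,\qquad Y_i:=\frac{X_i}{\Xi}.$$
Then $X_i^0=x_i\Xi$ is the Merton wealth, $\EE W=1$, and the budget reads $\EE[WY_i]=x_i$. For the logarithm, $\Xi=1/Z$ and $W=1$.

We have $I(y_iZ)=\lambda_i\Xi$, where $y_i\mapsto\lambda_i$ is a bijection of $(0,\infty)$. The cost in Lemma~\ref{lem:br} becomes $y_iWg_i((BY)_i)$, with
$$g_i(h):=\int_{\lambda_i}^{\max\{h,\lambda_i\}}\big(1-(\lambda_i/s)^\gamma\big)\,ds .$$
The function $g_i$ vanishes up to $\lambda_i$ and then increases strictly to infinity. Hence $X$ is a Nash equilibrium if and only if the budgets hold and, for some $\lambda\in(0,\infty)^n$ and all $i$,
\begin{equation}\label{eq:br}
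Y_i=\lambda_i+\1_{A_i}\big((BY)_i-\lambda_i\big)^+,\quad A_i\text{ a lower $\alpha_i$-set of }Wg_i((BY)_i).
\end{equation}

In a given state, agent $i$ \emph{succeeds} if $Y_i\ge(BY)_i$ and \emph{fails} otherwise. She is \emph{lifted} if $Y_i>\lambda_i$. Let $K$ be the set of agents who are lifted with positive probability.

A nonempty set $C$ of agents is \emph{closed} if $\sum_{j\in C}\beta_{ij}=1$ for all $i\in C$. A set is \emph{transient} if it has no closed subset. With positive weights every proper subset of the agents is transient. For transient $S$, Lemma~\ref{lem:fix} shows that
\begin{equation}\label{eq:vS}
v_i=\max\{\lambda_i,(Bv)_i\}\quad(i\in S),\qquad v_i=\lambda_i\quad(i\notin S)
\end{equation}
has a unique solution $v^S=v^S(\lambda)$.

\begin{lemma}\label{lem:finite}
Every Nash equilibrium has the following properties.
\begin{itemize}
\item[a)] If $i\notin K$, then $Y_i=\lambda_i=x_i$. If $i\in K$, then $\lambda_i<x_i$ and $X_i\ne X_i^0$. In this case the threshold $t_i$ of $A_i$ is positive, and $A_i$ is the event that $i$ succeeds.
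\item[b)] $K$ is transient. We have $Y=v^S\le v^K$, where $S\subset K$ is the random set of lifted agents. In particular, $Y$ takes finitely many values.
\item[c)] $Y_j\le x_1$ for all $j$, and no agent with capital $x_1$ belongs to $K$.
\end{itemize}
\end{lemma}

\begin{proof}
a) The claims on $\lambda_i$ follow from the budget. Let $i\in K$. Then $Y_i=\lambda_i<x_i$ on $A_i^c$, so $X_i\ne X_i^0$. The cost is positive where $i$ is lifted, so $t_i>0$. Hence $(BY)_i>\lambda_i=Y_i$ on $A_i^c$. On $A_i$ she succeeds by \eqref{eq:br}.

b) Suppose that $K$ has a closed subset. Take a minimal one, $C$, and let $i\in C$ have the largest $\lambda_i$ in $C$. Fix a state and put $M:=\max_{j\in C}Y_j$. If $M\le\lambda_i$, then $(BY)_i\le\lambda_i\le Y_i$. If $M>\lambda_i$, every $j\in C$ with $Y_j=M$ is lifted, so $M=(BY)_j$. These $j$ form a closed set, which equals $C$ by minimality. Thus $Y_i=(BY)_i$. In both cases $i$ succeeds. This contradicts a), because $\alpha_i<1$. So $K$ is transient, and the rest follows from \eqref{eq:br} and Lemma~\ref{lem:fix}.

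c) Lemma~\ref{lem:fix} gives $Y_j\le\max_l\lambda_l\le x_1$. Hence $X_i^0$ is admissible if $x_i=x_1$.
\end{proof}

\subsection{Power utility and high confidence levels}
Define
$$d_i:=(Bx)_i-x_i,\qquad p_i:=\EE[W\1_A]\quad\text{for a lower $\alpha_i$-set $A$ of $W$}.$$
Thus $d_i$ is the amount by which agent $i$ initially trails her benchmark. The number $p_i$ does not depend on the choice of $A$. It satisfies $0<p_i\le\alpha_i$, and $p_i<\alpha_i$ unless $W$ is constant.

\begin{theorem}[At most one agent deviates]\label{thm:main}
Let the weights be positive and let the support of the law of $W$ be an interval, possibly a single point. Assume in addition one of the following:
\begin{itemize}
\item[(H1)] the support contains $0$;
\item[(H2)] $\alpha_2+\dots+\alpha_n>n-2$.
\end{itemize}
Then the Nash equilibria are as follows.
\begin{itemize}
\item[a)] If $d_i\le0$ for all $i$, then $(X_1^0,\dots,X_n^0)$ is the unique Nash equilibrium.
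\item[b)] Otherwise a Nash equilibrium exists if and only if some agent $k$ satisfies
\begin{equation}\label{eq:afford}
p_k(Bx)_k<x_k<(Bx)_k
\end{equation}
and, for all $i\ne k$,
\begin{equation}\label{eq:others}
\alpha_i\le\alpha_k\1\{d_i\le-\beta_{ik}d_k\}+(1-\alpha_k)\1\Big\{d_i\le\frac{p_k}{1-p_k}\beta_{ik}d_k\Big\}.
\end{equation}
There is at most one such $k$. The equilibria are then exactly the vectors with $X_i=x_i\Xi$ for $i\ne k$ and
\begin{equation}\label{eq:single}
X_k=\Xi\Big((Bx)_k\1_A+\frac{x_k-p_k(Bx)_k}{1-p_k}\1_{A^c}\Big),
\end{equation}
where $A$ is a lower $\alpha_k$-set of $W$.
\end{itemize}
In the Black Scholes market with $\gamma\ne1$ and positive weights, the assumptions hold for all levels and there is at most one Nash equilibrium. In that case
\begin{equation}\label{eq:pk}
p_k=\Phi\big(\Phi^{-1}(\alpha_k)-|1-1/\gamma|\,\|\theta\|\sqrt T\big),
\end{equation}
where $\Phi$ is the standard normal distribution function.
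\end{theorem}

\begin{proof}
\emph{Step 1: $|K|\le1$ in every equilibrium.} Suppose that $|K|\ge2$ and put $v:=v^K$. Each $i\in K$ is lifted somewhere and $Y\le v$. Therefore
$$\lambda_i<v_i=(Bv)_i,\qquad i\in K.$$
For $i\in K$ and $w>0$, let $r_i(w)>\lambda_i$ solve $wg_i(r_i(w))=t_i$. The function $r_i$ is continuous, and $r_i(w)\to\infty$ as $w\downarrow0$. By Lemma~\ref{lem:finite}~a), we have $(BY)_i\le r_i(W)$ where $i$ succeeds and $(BY)_i\ge r_i(W)$ where she fails. Put
$$f(w):=\min_{i\in K}\big(r_i(w)-v_i\big).$$

In a state where all agents in $K$ succeed, $Y$ solves \eqref{eq:vS} with $S=K$. Hence $Y=v$ and $f(W)\ge0$.

Now consider a state where some $i\in K$ fails. Then $Y_i=\lambda_i<v_i$. Choose $j\in K\setminus\{i\}$. Since $Y\le v$ and $\beta_{ji}>0$,
$$Y_j\le\max\{\lambda_j,(BY)_j\}<v_j .$$
Since $\beta_{ij}>0$, this gives $(BY)_i<(Bv)_i=v_i$. The vector $Y$ has finitely many values. So there is a constant $\delta>0$, independent of the state and of $i$, with $(BY)_i\le v_i-\delta$. It follows that $f(W)\le-\delta$ in such a state.

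Thus $f(W)$ avoids the open interval $(-\delta,0)$. Let $J$ be the intersection of the support of $W$ with $(0,\infty)$. By continuity, $f(J)$ is an interval which also avoids $(-\delta,0)$. Agents in $K$ fail with positive probability, so $f\le-\delta$ on all of $J$.

Under (H1) this contradicts $f(0+)=\infty$. Under (H2), note that $f(W)\le-\delta$ forces some agent in $K$ to fail almost surely. As $1\notin K$, we obtain the contradiction
$$1\le\sum_{i\in K}(1-\alpha_i)\le\sum_{i=2}^n(1-\alpha_i)<1 .$$

\emph{Step 2: equilibria with $|K|\le1$.} If $K=\emptyset$, then $X=X^0$. This vector is an equilibrium exactly when all $d_i\le0$.

Let $K=\{k\}$. Then $(BY)_k=(Bx)_k$. We have $d_k>0$, since otherwise $X_k^0$ would be admissible. This proves a). The cost in \eqref{eq:br} is a positive multiple of $W$, so $A:=A_k$ is a lower $\alpha_k$-set of $W$. The budget yields
$$\lambda_k=\frac{x_k-p_k(Bx)_k}{1-p_k}=x_k-\frac{p_k}{1-p_k}d_k .$$
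As $\lambda_k>0$, we obtain \eqref{eq:afford} and \eqref{eq:single}. Conversely, under \eqref{eq:afford} the wealth \eqref{eq:single} satisfies the budget and \eqref{eq:br}. It is therefore a best response to $X_i^0$, $i\ne k$.

Against these wealths, an agent $i\ne k$ faces
$$(BY)_i-x_i=d_i+\beta_{ik}d_k\1_A-\frac{p_k}{1-p_k}\beta_{ik}d_k\1_{A^c}.$$
The right-hand side of \eqref{eq:others} is thus the success probability of $X_i^0$. So $X_i^0$ is a best response exactly when \eqref{eq:others} holds.

\emph{Step 3: uniqueness of $k$.} Suppose that $k\ne l$ both satisfy the conditions. Since $d_k,d_l>0$, the first indicator in \eqref{eq:others} vanishes for this pair. Hence $\alpha_k+\alpha_l\le1$ and
$$d_l\le\frac{p_k}{1-p_k}d_k,\qquad d_k\le\frac{p_l}{1-p_l}d_l .$$
Multiplying gives $p_k+p_l\ge1$. Under (H1) the variable $W$ is not constant, so $p_k+p_l<\alpha_k+\alpha_l\le1$, a contradiction. Under (H2) we use $d_1\le0$, which gives $k,l\ge2$. Then $(1-\alpha_k)+(1-\alpha_l)<1$, again a contradiction.

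Finally, in the Black Scholes market with $\gamma\ne1$, the variable $W$ is lognormal with mean one, and $\ln W$ has standard deviation $|1-1/\gamma|\,\|\theta\|\sqrt T>0$. Its support is $[0,\infty)$, its lower sets are unique, and \eqref{eq:pk} is its partial expectation.
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item[a)] Step 1 has an economic meaning. An agent gives up her benchmark in the states where it is too expensive. Once she does so, a second constrained agent needs less wealth in those states. This lowers the first agent's benchmark by a fixed amount, and she wants to return to some of them.
\item[b)] Under the assumptions of the theorem, let all $\alpha_i>1/2$ and let at least two agents start below their benchmarks. Then \eqref{eq:others} fails, and there is no equilibrium however small the deficits are.
\item[c)] For $n=2$ we have $K\subset\{2\}$ by Lemma~\ref{lem:finite}. Steps 1 and 3 are then not needed, and neither are the assumptions on $B$ and $W$. This recovers the two agent equilibria of \cite{BG25} for levels in $(0,1)$ and positive wealths.
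\end{itemize}
\end{remark}

\subsection{Logarithmic utility}
Let $\gamma=1$. Then $W=1$, so Theorem~\ref{thm:main} applies only under (H2). In general several agents can deviate. The next theorem holds for all weights and levels of Section~\ref{sec:market}. We write $h^S:=Bv^S$.

\begin{theorem}[All equilibria]\label{thm:log}
For logarithmic utility, the Nash equilibria are exactly the vectors
$$X=\frac1Z\sum_Sv^S(\lambda)\1_{E_S}.$$
Here $\lambda\in(0,\infty)^n$, and $(E_S)$ is a measurable partition of $\Omega$ indexed by the transient sets. The probabilities $\pi_S:=\PP(E_S)$ have to satisfy, for every $i$:
\begin{itemize}
\item[(i)] $\sum_S\pi_Sv_i^S=x_i$;
\item[(ii)] $\sum_S\pi_S\1\{v_i^S\ge h_i^S\}\ge\alpha_i$;
\item[(iii)] if $\pi_S>0$ and $v_i^S>\lambda_i$, then equality holds in \textup{(ii)}, and $h_i^S\le h_i^{S'}$ for all $S'$ with $\pi_{S'}>0$ and $v_i^{S'}<h_i^{S'}$.
\end{itemize}
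If an equilibrium exists, there is one in which $ZX$ takes at most $2n+1$ values.
\end{theorem}

\begin{proof}
Given an equilibrium, let $E_S$ be the event that $S$ is the set of lifted agents. Lemma~\ref{lem:finite}~b) gives the representation, and (i) and (ii) are the constraints. In the situation of (iii) we have $i\in K$. Lemma~\ref{lem:finite}~a) then gives equality in (ii) and $0<g_i(h_i^S)\le t_i\le g_i(h_i^{S'})$. Hence $h_i^S\le h_i^{S'}$.

Conversely, assume (i)--(iii). An agent who is never lifted holds $X_i^0$ by (i), and this is admissible by (ii). For any other agent, the success event $A_i$ has probability $\alpha_i$. By \eqref{eq:vS}, $Y_i=\max\{\lambda_i,(BY)_i\}$ on $A_i$ and $Y_i=\lambda_i$ on $A_i^c$. On $A_i$ the cost $g_i((BY)_i)$ vanishes unless she is lifted. By (iii), $A_i$ is therefore a lower $\alpha_i$-set of the cost, and \eqref{eq:br} holds.

By Carath\'eodory's theorem, the $2n$ sums in (i) and (ii) can be reproduced by a probability vector carried by at most $2n+1$ of the sets with $\pi_S>0$. This preserves (iii).
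\end{proof}

Thus $ZX$ is a step function in every equilibrium, which was an ansatz in \cite{BG25} for $\sum_i\alpha_i>1$. Moreover, existence does not depend on the market.

For small levels, the equations \eqref{eq:lambda} and the form \eqref{eq:disjoint} below are due to \citet[Theorem~4.2]{BG25}, who derive them as necessary conditions when $\sum_i\alpha_i\le1$. For positive weights we add unique solvability and sufficiency, and we remove $\alpha_1$ from the hypothesis.

\begin{theorem}[Small levels]\label{thm:small}
Consider logarithmic utility with positive weights and $\alpha_2+\dots+\alpha_n\le1$. The system
\begin{equation}\label{eq:lambda}
\lambda_i=\frac{x_i-\alpha_i\max\{x_i,(B\lambda)_i\}}{1-\alpha_i},\qquad i=1,\dots,n,
\end{equation}
has exactly one solution in $\R^n$. A Nash equilibrium exists if and only if all $\lambda_i>0$. In this case put $L:=\{i:\lambda_i<x_i\}$. The equilibria are exactly the vectors with $X_i=x_i/Z$ for $i\notin L$ and
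\begin{equation}\label{eq:disjoint}
X_i=\frac1Z\big((B\lambda)_i\1_{A_i}+\lambda_i\1_{A_i^c}\big),\qquad i\in L,
\end{equation}
where the events $A_i$, $i\in L$, are pairwise disjoint and $\PP(A_i)=\alpha_i$.
\end{theorem}

\begin{proof}
The $i$th equation implies $\lambda_i\le x_i$. For $\lambda\le x$ the first equation reads $\lambda_1=x_1$. Fix this value. The other equations define a map on $\R^{n-1}$. Since $\alpha_j\le1-\alpha_i$ for distinct $i,j\ge2$, its Lipschitz constant for the norm $\max_{i\ge2}|u_i|/\alpha_i$ is at most
$$\max_{i\ge2}\frac1{1-\alpha_i}\sum_{j\ne1,i}\beta_{ij}\alpha_j\le\max_{i\ge2}(1-\beta_{i1})<1 .$$
So \eqref{eq:lambda} has exactly one solution.

Take an equilibrium, with $\lambda$ as in \eqref{eq:br}, and let $i\in K$. Let $N_i$ be the event that no other agent is lifted. Since $1\notin K$, we have $\PP(N_i)\ge\alpha_i$. The benchmark $(BY)_i$ equals $(B\lambda)_i$ on $N_i$ and is strictly larger elsewhere. As $t_i>0$, the event $A_i$ is a lower $\alpha_i$-set of $(BY)_i$. If $\PP(A_i\setminus N_i)>0$, then $N_i\subset A_i$ and $\PP(A_i)>\alpha_i$, which is impossible. Hence $A_i\subset N_i$.

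It follows that $(B\lambda)_i>\lambda_i$, that $i$ is lifted on all of $A_i$, and that the events $A_i$, $i\in K$, are disjoint. The budget gives
$$x_i=\alpha_i(B\lambda)_i+(1-\alpha_i)\lambda_i<(B\lambda)_i .$$
An agent $i\notin K$ succeeds somewhere and $Y\ge\lambda$, so $\lambda_i=x_i\ge(B\lambda)_i$. Thus $\lambda$ is a positive solution of \eqref{eq:lambda}, $K=L$, and \eqref{eq:disjoint} holds.

Conversely, let the solution be positive. As $1\notin L$, disjoint events $A_i$ can be chosen. For $i\in L$ we have $(B\lambda)_i>x_i$, and \eqref{eq:lambda} is the budget. The benchmark $(BY)_i$ takes its smallest value $(B\lambda)_i$ on $A_i$, so \eqref{eq:br} holds. An agent $i\notin L$ with $i\ge2$ succeeds outside $\bigcup_{j\in L}A_j$, which is an event of probability at least $\alpha_i$. Agent~1 always succeeds, because all $Y_j\le x_1$. So $X_i^0$ is admissible for every $i\notin L$.
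\end{proof}

For positive weights, Theorems~\ref{thm:main} and~\ref{thm:small} leave only the range $1<\alpha_2+\dots+\alpha_n\le n-2$. It is empty for $n\le3$. For general $n$ there is no existence criterion that can be checked in polynomial time, unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}[Hardness]\label{thm:hard}
Consider logarithmic utility and $\beta_{ij}=1/(n-1)$ for all $i\ne j$. Given $n$ and rational capitals $x_i$ and levels $\alpha_i$, it is NP-hard to decide whether a Nash equilibrium exists.
\end{theorem}

The proof is in Appendix~\ref{app:hard}.

\section{Numerical Examples}\label{sec:num}
We use the Black Scholes market with $\|\theta\|\sqrt T=0.3$, as in \cite{BG25}.

\subsection{Four agents with logarithmic and power utility}
Their four agent example has $x=(5,4,3,2)$, $\alpha_i=0.2$ and $\beta_{ij}=0.3$. The solution of \eqref{eq:lambda} is $\lambda\approx(5,4,2.955,1.603)$. So for logarithmic utility there are infinitely many equilibria, and agents 3 and 4 deviate in all of them.

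For power utility we compute $d=(-2.3,-1,0.3,1.6)$ and $p_k/(1-p_k)<1/4$. For $k=4$, condition \eqref{eq:others} would require $0.3<0.3\cdot1.6/4$. For $k=3$ it would require $1.6<0.3\cdot0.3/4$. Hence the same example has no equilibrium for any $\gamma\ne1$, however close to one. Yet each agent can afford her constraint against the Merton wealths of the others, since $x_k>0.2(Bx)_k$.

Now change the capitals to $x=(5,5,5,3)$ and allow arbitrary levels. Then $d=(-1.1,-1.1,-1.1,1.5)$, and \eqref{eq:others} holds for $k=4$. For $\gamma\ne1$, an equilibrium exists exactly when $p_4<2/3$. For $\gamma=2$ this means $\alpha_4<\Phi(\Phi^{-1}(2/3)+0.15)\approx0.719$.

\subsection{Sharpness of (H2)}
Let $\gamma=1$, $n\ge3$ and $\beta_{ij}=1/(n-1)$. Put $x_1=3$, and $\alpha_i=\frac{n-2}{n-1}$ and $x_i=1+\alpha_i$ for $i\ge2$. Split $\Omega$ into equally likely events $F_2,\dots,F_n$, and set $Y_1=3$ and $Y_i=2-\1_{F_i}$. The benchmark of agent $i\ge2$ equals $2$ off $F_i$ and $2+\frac1{n-1}$ on $F_i$. So \eqref{eq:br} holds with $\lambda=(3,1,\dots,1)$. This is an equilibrium with $n-1$ deviating agents and $\alpha_2+\dots+\alpha_n=n-2$. The strict inequality in (H2) therefore cannot be relaxed.

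\section{Conclusion}
With positive weights and a common power utility in the Black Scholes market, relative value at risk constraints can alter the portfolio of at most one investor in equilibrium. This makes the game explicitly solvable for any number of agents, and it shows that equilibria can fail to exist even when all constraints are affordable. Logarithmic utility is an exception, because the cost of meeting the benchmark then depends on the state only through the competitors. Several agents can share the states among themselves, and deciding whether they can do so in equilibrium is NP-hard. We have not solved the game for three or more agents with different utilities, nor explicitly for power utility and three or more agents when some weights vanish.

\section{Appendix}
\subsection{Utility maximization with a probability constraint}
We consider one agent, with data as in Section~\ref{sec:market}, and drop her index. Let $H\ge0$ be a benchmark with $\EE[ZH]<\infty$. Let $\mathcal X$ be the set of all $X>0$ for which $ZX$ and $U(X)$ are integrable. Problem $(P_H)$ is to maximize $\EE U(X)$ over $X\in\mathcal X$ with $\EE[ZX]=x$ and $\PP(X\ge H)\ge\alpha$. For $y>0$ and an event $A$ put
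$$m:=I(yZ),\qquad G:=\max\{m,H\},\qquad X^{y,A}:=m+(G-m)\1_A,$$
$$c:=U(m)-U(G)+yZ(G-m).$$

\begin{lemma}\label{lem:br}\leavevmode
\begin{itemize}
\item[a)] If $A$ is a lower $\alpha$-set of $c$, then $X^{y,A}$ maximizes $\EE[U(X)-yZX]$ over all $X\in\mathcal X$ with $\PP(X\ge H)\ge\alpha$.
\item[b)] A wealth solves $(P_H)$ if and only if it has price $x$ and equals $X^{y,A}$ for some $y>0$ and some lower $\alpha$-set $A$ of $c$.
\end{itemize}
\end{lemma}

\begin{proof}
a) We have $0\le c\le yZH$. So $c$ is integrable and $X^{y,A}\in\mathcal X$. Also $X^{y,A}\ge H$ on $A$. The function $\xi\mapsto U(\xi)-yZ\xi$ is maximized by $m$, and over $\xi\ge H$ by $G$. For every competitor $X$, Remark~\ref{rem:tools}~a) and $c\ge0$ therefore give
\begin{align*}
\EE[U(X)-yZX]&\le\EE[U(m)-yZm]-\EE[c\1\{X\ge H\}]\\
&\le\EE[U(m)-yZm]-\EE[c\1_A].
\end{align*}
The last expression is the value of $X^{y,A}$.

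b) Sufficiency follows from a). For necessity let $X$ be optimal, and consider
$$\mathcal C:=\big\{\big(\EE[U(X')-U(X)],\ \EE[ZX']-x,\ \PP(X'\ge H)-\alpha\big):X'\in\mathcal X\big\}.$$
Two elements of $\mathcal X$ can be pasted along any event, so $\mathcal C$ is convex by Remark~\ref{rem:tools}~b). Unused capital can be spent on a constant. Hence optimality implies that $\mathcal C$ does not meet $(0,\infty)\times(-\infty,0]\times[0,\infty)$. Separation in $\R^3$ gives $a,y,\eta\ge0$, not all zero, with $au_1-yu_2+\eta u_3\le0$ for all $u\in\mathcal C$. The choice $X'=X$ shows that
\begin{equation}\label{eq:slack}
\eta\big(\PP(X\ge H)-\alpha\big)=0 .
\end{equation}
Thus $X$ maximizes $\EE\ell(X')$ over $\mathcal X$, where $\ell(\xi):=aU(\xi)-yZ\xi+\eta\1\{\xi\ge H\}$. Pasting $X$ with constants shows that $\ell(X)\ge\ell(q)$ for all rational $q>0$. Since $\ell$ is right-continuous, $X$ maximizes $\ell$ pointwise on $(0,\infty)$.

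Suppose that $a=0$. Then $\eta>0$, since otherwise $\ell$ has no maximizer. A point $\xi<H$ is worse than $\xi/2$ if $y>0$, and worse than $H$ if $y=0$. So $X\ge H$, which contradicts \eqref{eq:slack}. We may therefore take $a=1$. Then $y>0$, because $U$ is strictly increasing.

Put $A:=\{X\ge H\}$. Pointwise optimality gives $X=G$ and $c\le\eta$ on $A$. It gives $X=m$ and $c\ge\eta$ on $A^c$. If $\eta>0$, then $A$ is a lower $\alpha$-set by \eqref{eq:slack}. If $\eta=0$, then $c=0$ and $G=m$ on $A$, and we replace $A$ by a subset of probability $\alpha$.
\end{proof}

\subsection{The wealth levels of a lifted set}
For $\lambda\in(0,\infty)^n$, let $T_S(v)$ be the vector of right-hand sides in \eqref{eq:vS}.

\begin{lemma}\label{lem:fix}
If $S$ is transient, then $T_S$ has a unique fixed point $v^S$. Moreover, $u\le T_S(u)$ implies $u\le v^S$, and $v_j^S\le\max_l\lambda_l$ for all $j$.
\end{lemma}

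\begin{proof}
Let $Q$ be the matrix $B$ with the rows outside $S$ replaced by zero. Its spectral radius is at most one. If it were one, the Perron--Frobenius theorem would give a nonzero $u\ge0$ with $Qu=u$. The indices where $u$ is maximal would then form a closed subset of $S$. So the spectral radius is less than one.

Since $|T_S(u)-T_S(u')|\le Q|u-u'|$, some power of $T_S$ is a contraction. Hence the iterates of $T_S$ converge, from every starting point, to a unique fixed point. The map $T_S$ is monotone. Its iterates therefore increase from any $u$ with $u\le T_S(u)$, and they decrease from the constant vector with entries $\max_l\lambda_l$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
The problem \textsc{Partition} asks whether positive integers $a_1,\dots,a_r$ with sum $a$ have a subfamily with sum $a/2$. It is NP-complete \citep{Ka72}, and we may assume $r\ge3$. Put $k:=r+1$, $N:=2k\ge8$, and $a_i:=0$ for $r<i\le N$. The instance is solvable if and only if some $k$-subset of $\{1,\dots,N\}$ has sum $a/2$. Every $k$-subset contains an index with $a_i=0$.

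\emph{The game.} Put $\alpha:=N^{-5}$, $n:=N^8$ and $\tau:=2N^2/n$, so that $\tau<2\alpha$. In this proof the agents are not labelled by capital. There are $N$ \emph{small} agents $1,\dots,N$, one agent $b$, and $n-N-1$ \emph{rich} agents. Define
$$\delta_i^*:=1+\frac{\alpha a_i}{na}\quad(i\le N),\qquad \Delta^*:=\sum_{i\le N}\delta_i^*=N+\frac\alpha n,$$
$$\mu_0^*:=\frac{\Delta^*}{n-1},\qquad \mu_1^*:=\frac{n\mu_0^*-1}{n-1},\qquad \delta_b^*:=(n-k)\mu_1^*-\frac{\Delta^*}2 .$$
We have $(n-1)\mu_1^*=\Delta^*+\mu_0^*-1\in[N-1,N]$. Consequently $\mu_0^*,\mu_1^*\in(0,\tau]$ and $\delta_b^*\in[1,k]$. The rich agents have capital $N$ and level $1/2$. The other data are
\begin{align*}
\alpha_i&:=\alpha,& x_i&:=N-(1-\alpha)\delta_i^*-\alpha\mu_1^*\qquad(i\le N),\\
\alpha_b&:=1-2\alpha,& x_b&:=N-2\alpha\delta_b^*-(1-2\alpha)\mu_0^* .
\end{align*}
These capitals lie in $(0,N-2\alpha]$. The game can be written down in polynomial time. We show that it has an equilibrium if and only if the instance is solvable.

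\emph{Equilibrium conditions.} Take an equilibrium. By Lemma~\ref{lem:finite}, the rich agents have $Y_j=N$, and $0<Y_j\le N$ for all $j$. Hence
$$\mu:=N-\frac1n\sum_jY_j\in[0,\tau],$$
and every benchmark $(BY)_j$ is at least $N-\tau$. An agent $j$ who is not rich has $\lambda_j\le x_j<N-\tau$. So she succeeds exactly where she is lifted. She belongs to $K$ and is lifted with probability $\alpha_j$.

Put $\delta_j:=N-\lambda_j$, which is zero for rich agents. For all $j$ we have
$$N-(BY)_j=\frac{n\mu-(N-Y_j)}{n-1}.$$
A lifted agent thus has $Y_j=N-\mu$. We say that $S$ \emph{occurs} if it is the set of lifted agents with positive probability. On that event $\mu$ has the value $\mu_S$ given by
\begin{equation}\label{eq:muS}
(n-|S|)\mu_S=\sum_{j\notin S}\delta_j .
\end{equation}
The inequality in Theorem~\ref{thm:log}~(iii) becomes
\begin{equation}\label{eq:swap}
(n-1)\mu_S\ge n\mu_{S'}-\delta_j\qquad\text{if $S,S'$ occur and $j\in S\setminus S'$.}
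\end{equation}
The budget of a small agent reads
\begin{equation}\label{eq:delta}
\delta_i-\delta_i^*=\frac\alpha{1-\alpha}\big(\mu_1^*-\EE[\mu\mid i\text{ lifted}]\big).
\end{equation}
In particular $|\delta_i-1|\le3\alpha\tau$ for $i\le N$.

\emph{Step 1: if $S$ and $S'$ occur, both or neither contain $b$, and $|S|\ge2$, then $|S'|\ge|S|$.} Suppose that $|S'|<|S|$, and choose a small agent $j\in S\setminus S'$. Put $w_i:=\delta_i-\mu_{S'}$ and $w(S):=\sum_{i\in S}w_i$. For small agents the $w_i$ are at least $1/2$ and differ by at most $6\alpha\tau$. The set $S\setminus\{j\}$ has at least as many small agents as $S'$. Therefore
$$w(S)-w(S')\ge w_j-6N\alpha\tau=w_j-\frac{12}{N^2n}>w_j-\frac1{2n}.$$
On the other hand, \eqref{eq:muS}, \eqref{eq:swap} and $|S|\ge2$ give
$$w(S)-w(S')=(n-|S|)(\mu_{S'}-\mu_S)\le\frac{n-|S|}{n-1}w_j\le w_j-\frac1{2n}.$$
This is a contradiction.

\emph{Step 2: only $\{b\}$ and sets of $k$ small agents occur.} By Step~1, all occurring sets which contain $b$ have the same size. The expected number of lifted small agents is $N\alpha<1-2\alpha=\PP(b\text{ lifted})$. So this size is one.

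Let $E$ be the event that $b$ is not lifted. Then $\PP(E)=2\alpha$, and given $E$ each small agent is lifted with probability $1/2$. The mean size of the lifted set on $E$ is thus $k\ge2$. Step~1, applied to a largest such set, shows that all of them have size $k$.

\emph{Step 3: the aggregates.} Put $\Delta:=\sum_{i\le N}\delta_i$, $\mu_0:=\mu_{\{b\}}$ and $\mu_1:=\EE[\mu\mid E]$. From \eqref{eq:muS} and the budgets we obtain
\begin{align*}
(n-1)\mu_0&=\Delta,& 2\alpha\delta_b+(1-2\alpha)\mu_0&=N-x_b,\\
(n-k)\mu_1&=\delta_b+\Delta/2,& (1-\alpha)\Delta+N\alpha\mu_1&=\sum_{i\le N}(N-x_i).
\end{align*}
The starred quantities solve the same linear system. Let $e:=|\Delta-\Delta^*|$. The first row gives $|\delta_b-\delta_b^*|\le e/(2\alpha(n-1))\le e/2$. The second row then gives $|\mu_1-\mu_1^*|\le e/(n-k)$ and $e\le2N\alpha e/(n-k)$. Hence $e=0$, and all four quantities equal their starred values.

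\emph{Step 4: the partition.} Among the sets which occur on $E$, let $S$ have the smallest $\mu_S$. Choose $j\in S$ with $a_j=0$, so that $\delta_j^*=1$. By \eqref{eq:swap} with $S'=\{b\}$ and by \eqref{eq:delta},
$$(n-1)(\mu_1^*-\mu_S)\le\delta_j-1\le\frac\alpha{1-\alpha}(\mu_1^*-\mu_S).$$
Thus $\mu_S\ge\mu_1^*=\EE[\mu\mid E]$, and so $\mu=\mu_1^*$ on $E$. Now \eqref{eq:delta} gives $\delta_i=\delta_i^*$ for all $i\le N$. Then \eqref{eq:muS} gives $\sum_{i\in S}\delta_i^*=\Delta^*/2$. Since $|S|=k$, this says $\sum_{i\in S}a_i=a/2$.

\emph{Step 5: the converse.} Let $S$ be a $k$-subset with sum $a/2$. Put $\lambda_j:=N$ for rich agents and $\lambda_j:=N-\delta_j^*>0$ for the others. Give the sets $\{b\}$, $S$ and $\{1,\dots,N\}\setminus S$ the probabilities $1-2\alpha$, $\alpha$ and $\alpha$. For these sets \eqref{eq:muS} yields the values $\mu_0^*$, $\mu_1^*$ and $\mu_1^*$. In each case the vector with entries $N-\mu$ on the set and $\lambda_j$ elsewhere solves \eqref{eq:vS}, because $\delta_j^*\ge1>\tau$. For the same reason, an agent who is not rich succeeds exactly when she belongs to the set. Rich agents always succeed.

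Conditions (i) and (ii) of Theorem~\ref{thm:log} hold by the choice of the data, with equality in (ii) for all agents who are not rich. It remains to check \eqref{eq:swap}.
\begin{itemize}
\item For a small agent $j$ and $S'=\{b\}$, it is $\delta_j^*\ge1$.
\item For a small agent $j$ and the opposite half $S'$, it is $\delta_j^*\ge\mu_1^*$.
\item For $j=b$, it is $\Delta^*\ge k\mu_1^*+\Delta^*/2$.
\end{itemize}
All three hold, since $\delta_j^*\ge1\ge\mu_1^*$ and $\Delta^*\ge2k$. So a Nash equilibrium exists. \qed

\begin{thebibliography}{99}

\bibitem[Aumann and Perles(1965)]{AP65}
Aumann, R.~J. and Perles, M. (1965). A variational problem arising in economics. \emph{Journal of Mathematical Analysis and Applications}, 11:488--503.

\bibitem[Basak and Makarov(2014)]{BM14}
Basak, S. and Makarov, D. (2014). Strategic asset allocation in money management. \emph{The Journal of Finance}, 69(1):179--217.

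\bibitem[Basak and Shapiro(2001)]{BS01}
Basak, S. and Shapiro, A. (2001). Value-at-risk-based risk management: optimal policies and asset prices. \emph{The Review of Financial Studies}, 14(2):371--405.

\bibitem[B\"auerle and G\"oll(2023)]{BG23}
B\"auerle, N. and G\"oll, T. (2023). Nash equilibria for relative investors via no-arbitrage arguments. \emph{Mathematical Methods of Operations Research}, 97:1--23.

\bibitem[B\"auerle and G\"oll(2025)]{BG25}
B\"auerle, N. and G\"oll, T. (2025). Relative portfolio optimization via a value at risk based constraint. arXiv:2503.20340.

\bibitem[Bell and Cover(1980)]{BC80}
Bell, R.~M. and Cover, T.~M. (1980). Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research}, 5(2):161--166.

\bibitem[Campi et~al.(2026)]{CDV26}
Campi, L., Di~Persio, L., and Vardanyan, V. (2026). Mean field games with terminal state constraints. arXiv:2606.11493.

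\bibitem[Dvoretzky et~al.(1951)]{DWW51}
Dvoretzky, A., Wald, A., and Wolfowitz, J. (1951). Relations among certain ranges of vector measures. \emph{Pacific Journal of Mathematics}, 1:59--74.

\bibitem[Espinosa and Touzi(2015)]{ET15}
Espinosa, G.-E. and Touzi, N. (2015). Optimal investment under relative performance concerns. \emph{Mathematical Finance}, 25(2):221--257.

\bibitem[F\"ollmer and Leukert(1999)]{FL99}
F\"ollmer, H. and Leukert, P. (1999). Quantile hedging. \emph{Finance and Stochastics}, 3:251--273.

\bibitem[Kakutani(1941)]{Ka41}
Kakutani, S. (1941). A generalization of Brouwer's fixed point theorem. \emph{Duke Mathematical Journal}, 8:457--459.

\bibitem[Karp(1972)]{Ka72}
Karp, R.~M. (1972). Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum Press.

\bibitem[Lacker and Zariphopoulou(2019)]{LZ19}
Lacker, D. and Zariphopoulou, T. (2019). Mean field and $n$-agent games for optimal investment under relative performance criteria. \emph{Mathematical Finance}, 29(4):1003--1038.

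\bibitem[Liang et~al.(2021)]{LLZ21}
Liang, Z., Liu, Y., and Zhang, L. (2021). A framework of state-dependent utility optimization with general benchmarks. arXiv:2101.06675.

\bibitem[Tanana(2023)]{Ta23}
Tanana, A. (2023). Relative performance criteria of multiplicative form in complete markets. arXiv:2303.07941.

\end{thebibliography}

\end{document}
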